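# Rounding Edge Provisioning Schedules on a Path: A Tight Trade-off between Backhaul Traffic and Switching Cost

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online edge provisioning algorithms often compute fractional numbers of virtual machines (VMs) and then round them while preserving the total. The workload must then follow the VMs over the backhaul, and the VMs may be switched far more often than the fractions change. We determine the trade-off between these two costs for $n$ cloudlets on a path, with identical VMs and equal switching prices. Without spare capacity, the traffic on a link is the rounding error of the prefix that ends at that link. For every fixed $D>1/2$ with $2D$ not an integer, we prove that keeping all these errors within $D$ inflates the switching cost by $\Theta(n^{1/\lfloor 2D\rfloor})$ in the worst case. The lower bound holds even for randomized offline rounding of a uniform ramp, and a deterministic online algorithm attains it. For an inflation factor $L$ between $\log^2 n$ and $n$, the optimal peak and mean errors are $\Theta(\log n/\log L)$ and $\Theta(\sqrt{\log n/\log L})$, and a form of pairwise rounding attains both.**

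## I. Introduction

An edge network can redirect requests quickly, but it boots VMs slowly and at a cost. You, Jiao, Bhattacharya and Zhang [1] model this with two timescales. Their framework computes a fractional number of VMs for each cloudlet and time frame, and then rounds the fractions in pairs whose errors cancel. This preserves the total number of VMs, up to one last fraction. Their bound on the resulting integrality gap charges every VM as if it were booted anew in every frame. We ask how far any rounding can improve on this step.

A good rounding has to meet three demands. First, it should leave little capacity idle or overloaded, which is the reason to preserve the total. Second, it should keep the VMs near the workload, since the total is useful only if requests are moved to wherever the VMs end up. Third, it should change little when the fractions change little. Any two demands are easy to meet on a path. Rounding the prefix sums meets the first two, but one small change can then relocate VMs along the whole path.

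Existing results do not say whether all three can be met. Dependent rounding is known to preserve prefix sums [4], [5], and separately to preserve the total at a small switching cost [6]–[8]. Classical discrepancy theory [10]–[12] gives lower bounds when VMs are never switched off. Its extensions to real weights [13] become trivial once the switching cost may grow by a logarithmic factor.

In this paper, we first formulate the question through two measures. The *stretch* of a rounding is the factor by which it inflates the switching cost. Its *imbalance* at a link is the rounding error of the prefix that ends there. Throughout, the cloudlets lie on a path and have identical VMs and equal switching prices.

Next, we give two online algorithms with an integer parameter $h$. For fixed $h$, both have stretch $O(n^{1/h})$. One is deterministic and has peak imbalance arbitrarily close to $h/2$. The other is pairwise rounding with a particular order of pairs and with coins that are never redrawn. It preserves marginals and the total, and its mean imbalance is at most $\sqrt h/2$.

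Further, we prove the lower bound that is our main result. Let all cloudlets ramp from zero to one VM at the same speed. For fixed $h$, any integer schedule of stretch $o(n^{1/h})$ then has peak imbalance at least $(h+1)/2-o(1)$. The optimal stretch is therefore a staircase in the allowed peak $D$. It is $\Theta(n)$ for $1/2<D<1$, $\Theta(\sqrt n)$ for $1<D<3/2$, $\Theta(n^{1/3})$ for $3/2<D<2$, and so on. In particular, bounded imbalance always costs polynomial stretch.

Finally, we extend the bound on routing cost to integer solutions with a small fraction of idle or overloaded capacity. As a consequence, no rounding that preserves the total can reduce the integrality gap of [1] to an absolute constant. Our lower bounds are asymptotic, and we report no experiments.

## II. Model Formulation

### A. Settings and Notations

**Cloudlets and Schedules.** Cloudlets $1,\dots,n$ lie on a path, and link $i$ joins cloudlets $i$ and $i+1$. Cloudlet $j$ has an integer capacity $C_j\ge1$. A *schedule* $y$ provides $y_{jt}\in[0,C_j]$ VMs to serve frame $t=1,\dots,T$, with $y_{j0}=0$. We write $\hat y$ for a fractional schedule and $\bar y$ for an integer one. The number of boots is
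$$W(y)=\textstyle\sum_t\sum_j (y_{jt}-y_{j,t-1})^+ .$$
The total variation $\sum_t\sum_j|y_{jt}-y_{j,t-1}|$ lies between $W(y)$ and $2W(y)$. Logarithms are in base two.

**Provisioning Cost.** One VM serves one unit of workload. With one time slot per frame, the objective of [1] is
$$\textstyle\sum_{t,i,j}a_{ij}x_{ijt}+\sum_{t,j}b_{jt}y_{jt}+c\,W(y)+d\sum_{t,j}\big(\sum_i x_{ijt}-y_{jt}\big)^+ .\tag{1}$$
Here $x_{ijt}\ge0$ is the workload sent from $i$ to $j$, and $\sum_jx_{ijt}$ equals the workload $\lambda_{it}$ that arrives at $i$. The four terms charge routing, operation, switching and overload.

**Imbalance.** The imbalance of $\bar y$ relative to $\hat y$ is
$$z_{it}=\textstyle\sum_{j\le i}(\bar y_{jt}-\hat y_{jt}),\qquad 1\le i\le n.$$
Suppose that each cloudlet $j$ holds $\hat y_{jt}$ units of workload. Matching this workload to the VMs of $\bar y$ from left to right sends at most $|z_{it}|$ over link $i$, and leaves $|z_{nt}|$ units idle or overloaded in total. Conversely, if nothing is idle or overloaded, at least $|z_{it}|$ must cross link $i$.

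TABLE I: Notations

| Symbol | Meaning |
|---|---|
| $\hat y_{jt},\ \bar y_{jt}$ | Fractional and integer VMs at cloudlet $j$ in frame $t$ |
| $W(y)$ | Number of boots of schedule $y$ |
| $z_{it}$ | Imbalance of cloudlets $1,\dots,i$ in frame $t$ |
| $L,\ D,\ R$ | Stretch, peak imbalance, mean imbalance |

### B. Problem Formulation

A *rounding* maps every fractional schedule to a possibly random integer schedule. It is *online* if its output in frame $t$ does not depend on later frames. It has *stretch* $L$, *peak imbalance* $D$, or *mean imbalance* $R$ if every fractional schedule satisfies, respectively,
$$\mathbb E\,W(\bar y)\le L\,W(\hat y),\qquad \max_{i,t}|z_{it}|\le D\ \text{ almost surely},\qquad \frac1{nT}\sum_{i,t}\mathbb E|z_{it}|\le R .$$
We seek the best $L$ for a given $D$ or $R$. Our lower bounds use the *ramp*, in which $n$ is a power of two, $T=n$, and $\hat y_{jt}=t/n$ for all $j$. The ramp has $W(\hat y)=n$.

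**Challenges.** A lower bound on the ramp faces two obstacles.

- *Foresight.* The whole input is known, so the argument cannot rely on surprising the algorithm.
- *Cancellation.* The schedule may use about $Ln$ boots and shutdowns to approximate a mass of only $n$. Events of size $1/L$ would achieve imbalance $O(\log(Ln)/L)$. The proof must therefore use the integrality of the events as well as their number.

## III. Online Rounding Framework

### A. Decomposition of Prefixes

Fix an integer $h\ge1$ and let $B=\lfloor n^{1/h}\rfloor+1$, so that $B^h>n$. For $1\le i\le n$ and $0\le k<h$, let
$$I_k(i)=\{\,j:\ B^{k+1}\lfloor i/B^{k+1}\rfloor<j\le B^k\lfloor i/B^k\rfloor\,\}.$$
We call the nonempty sets of this form *basic intervals*. They are the base-$B$ version of a standard partial-sum structure [14], and they have three properties:

- The sets $I_0(i),\dots,I_{h-1}(i)$ partition $\{1,\dots,i\}$.
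- The indices $i$ whose partition uses a given basic interval are consecutive.
- Each cloudlet lies in at most $h(B-1)\le hn^{1/h}$ basic intervals.

We also build a binary tree $\mathcal T$. Start with $B^h$ leaves. For $k=0,\dots,h-1$, merge the $B$ sub-blocks of each aligned block of length $B^{k+1}$, one at a time from left to right. Then delete the leaves beyond $n$, delete empty nodes, and contract nodes with one child. Every basic interval is a node of $\mathcal T$, and the depth is at most $hn^{1/h}$.

We write $\hat y_t(I)=\sum_{j\in I}\hat y_{jt}$.

### B. Rounding across Frames

**Deterministic Algorithm.** Algorithm 1 keeps an integer counter $N_I$ for each basic interval. The counters start at zero, and $N_\emptyset=0$. A counter moves only when it must, in the spirit of lazy capacity provisioning [15]. The parameter $\nu\in(0,1]$ sets its slack.

> **Algorithm 1: Lazy Prefix Rounding, frame $t$**
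>
> 1. For each basic interval $I$: while $|N_I-\hat y_t(I)|>(1+\nu)/2$, move $N_I$ by one toward $\hat y_t(I)$.
> 2. For $i=1,\dots,n$: let $Q_i=\sum_kN_{I_k(i)}$ and set $\bar y_{it}=\min\{C_i,\ (Q_i-\sum_{j<i}\bar y_{jt})^+\}$.

**Randomized Algorithm.** Algorithm 2 is a top-down form of pairwise rounding [1]–[3] along $\mathcal T$. It draws independent uniform numbers from $[0,1)$ once, namely $\xi_0$ and one $\xi_v$ for each internal node, and it reuses them in every frame. Sharing coins along a tree is the idea of [7]. We use an unbalanced tree so that each prefix consists of few nodes.

> **Algorithm 2: Pairwise Rounding with Fixed Coins, frame $t$**
>
> 1. Set $N_{\rm root}=\lfloor \hat y_t({\rm root})+\xi_0\rfloor$.
> 2. Visit the internal nodes from the top. For a node $v$ with children $u$ and $w$:
>    - Write $\hat y_t(u)=a+\alpha$ and $\hat y_t(w)=b+\beta$, with integers $a,b$ and $\alpha,\beta\in[0,1)$.
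>    - Let $p=\min\{\alpha,1-\beta\}$, $q=\min\{\beta,1-\alpha\}$ and $\pi=p/(p+q)$, where $0/0=0$.
>    - If $N_v=a+b$, set $(N_u,N_w)=(a,b)$.
>    - If $N_v=a+b+1$, set $(N_u,N_w)=(a+1,b)$ when $\xi_v<\pi$, and $(a,b+1)$ otherwise.
>    - If $N_v=a+b+2$, set $(N_u,N_w)=(a+1,b+1)$.
> 3. Output $\bar y_{jt}=N_j$ for every leaf $j$.

## IV. Trade-off Analysis

We first state the guarantees of the two algorithms and then show that they are tight. The lower bound uses nested blocks of cloudlets at levels $0,\dots,h+1$. Let $O_k$ be the range of $z$ over a level-$k$ block, averaged over all such blocks and all frames. For a small error term $\delta$, we establish
$$2D\ \ge\ O_{h+1}\ \ge\ O_h+(1-2\delta)\ \ge\ \cdots\ \ge\ (h+1)(1-2\delta).$$
The reason for each step is as follows. While no VM inside a block is switched, the rest of the schedule can shift the imbalance of that block only by integers. Meanwhile, the ramp shifts blocks at different positions at different speeds. The imbalances of such blocks therefore spread evenly modulo one, which adds almost one unit to the range.

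### A. Upper Bounds

**Theorem 1.** *Algorithm 1 has peak imbalance $h(1+\nu)/2$ and stretch $4hn^{1/h}/\nu$.*

*Proof.* See Appendix A. □

**Theorem 2.** *Algorithm 2 rounds each $\hat y_{jt}$, and the total of each frame, to its floor or ceiling, with $\mathbb E\,\bar y_{jt}=\hat y_{jt}$. It has stretch $1+2hn^{1/h}$ and peak imbalance $h$, and $\mathbb E|z_{it}|\le\sqrt h/2$ for all $i$ and $t$.*

*Proof.* See Appendix B. □

Because it preserves marginals, Algorithm 2 also preserves the expected operational cost for any prices $b_{jt}$.

### B. Lower Bound

**Theorem 3.** *Let $n,K,M$ be powers of two and let $h\ge0$ be an integer, with $2\le K\le M$ and $KM^h\le n$. Let $\bar y$ be any random integer schedule for the ramp with $\mathbb E\,W(\bar y)\le Ln$, and put*
$$\delta=2K^{-1/3}+(2L+1)K/M.$$
*Cut the path into segments of $KM^h$ cloudlets. For a uniformly random segment $G$ and frame $t$,*
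$$\mathbb E\Big[\max_{i\in G}z_{it}-\min_{i\in G}z_{it}\Big]\ \ge\ (h+1)(1-2\delta),\tag{2a}$$
$$\mathbb E\Big[\min_{m\in\mathbb R}\frac1{|G|}\sum_{i\in G}|z_{it}-m|\Big]\ \ge\ \frac{\sqrt{h+1}}6-(h+1)\delta.\tag{2b}$$

*Proof.* See Appendix C. □

The schedule need not be online, preserve marginals, or round to adjacent integers.

### C. Optimal Trade-offs

**Theorem 4.** *The following hold as $n\to\infty$. The lower bounds apply to randomized offline roundings, and the upper bounds are attained online.*

*(i) Fix $D>1/2$ with $2D\notin\mathbb Z$. The least stretch of a rounding with peak imbalance $D$ is $\Theta(n^{1/\lfloor2D\rfloor})$, with constants that depend on $D$.*

*(ii) For $2\le L\le n$, stretch $L$ requires peak imbalance $\Omega(\log n/\log L)$. If $L=(\log n)^{\omega(1)}$ and $L=n^{o(1)}$, the least peak imbalance is $(\frac12+o(1))\log n/\log L$.*

*(iii) For $\log^2n\le L\le n$, the least peak and mean imbalances at stretch $L$ are $\Theta(\log n/\log L)$ and $\Theta(\sqrt{\log n/\log L})$. Algorithm 2 attains both at once.*

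*Proof.* See Appendix D. □

### D. Integrality Gap

A solution of (1) can also avoid routing by leaving VMs idle or overloaded. We define its *mismatch* as $\frac1{nT}\sum_{t,j}|\sum_ix_{ijt}-y_{jt}|$ and its *distance* as $\frac1{nT}\sum_{t,i,j}|i-j|\,x_{ijt}$. For a random solution, we read these quantities, $W$, and the cost as expectations.

**Theorem 5.** *Let the workload be the ramp, $\lambda_{jt}=t/n$, and let $L\ge2$ and $2\le N\le n$.*

*(i) Every integer solution with $W(y)\le Ln$ and mismatch at most $1/N$ has distance at least*
$$\frac1{30}\sqrt{\frac{\log N}{\log(L\log N)}}-2 .$$

*(ii) If $N$ is a sufficiently large power of two and $\log^2N\le L\le N$, some such solution has distance $O(\sqrt{\log N/\log L})$.*

*(iii) Let $a_{ij}=1+|i-j|$, $b_{jt}=0$ and $c=d=n$. The fractional ramp, served locally, costs at most $2n^2$. Every integer solution with the same total number of VMs in each frame costs $\Omega(n^2\sqrt{\log n/\log\log n})$.*

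*Proof.* See Appendix E. □

The integrality gap of [1] is stated for a transformed objective. On this instance, the transformation only doubles the switching price, so part (iii) applies to it too. The restriction on spare capacity is essential. One VM at every cloudlet serves the ramp with $n$ boots and no traffic between cloudlets.

## V. Related Work

We review two lines of research and explain what each leaves open.

**Dependent and Dynamic Rounding.** Pairwise rounding goes back to Ageev and Sviridenko [2] and Srinivasan [3], and You et al. [1] apply it separately in each frame. Naor et al. [4] preserve prefix sums as coordinates arrive online. Doerr et al. [5] preserve them along the rows and columns of a matrix. Albers and Quedenfeld [6] round the schedule of one data center without increasing its expected switching cost. Chen et al. [7] preserve the total with stretch $O(\log n)$, which Naor et al. [8] improve to a logarithm of the total. Gupta et al. [9] maintain low discrepancy under insertions and deletions, with recourse nearly linear in the dimension for general vectors. Bhattacharya et al. [16] round with competitive recourse while allowing multiplicative losses in the objective.

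These works do not determine the stretch needed to control all prefix sums. Recent lower bounds for online set cover [17] also limit integer provisioning, but they rely on an unknown future and on arbitrary eligibility sets. Our instance is a known ramp on a fixed path.

**Irregularities of Distribution.** If no VM is switched off, the boots form a planar point set, and $z$ is its discrepancy function on a grid. For $n$ points in the unit square, Roth [10] proved an $L_2$ bound of order $\sqrt{\log n}$. Schmidt [11] proved a maximum of order $\log n$, and Halász [12] proved an $L_1$ bound of order $\sqrt{\log n}$. Chen [13] extended bounds of this type to weighted points. Our level-by-level growth of the range follows the pattern of Schmidt's proof.

Shutdowns are points of weight $-1$. As noted in Section II-B, a bound valid for all real weights cannot exceed $O(\log(Ln)/L)$. Our argument modulo one replaces this $1/L$ decay by $1/\log L$ for integer weights. It also yields the exact exponent in Theorem 4(i) and the leading constant in Theorem 4(ii). To our knowledge, these bounds are new.

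## VI. Conclusion

For identical VMs on a path, bounded rounding error on every prefix requires a polynomial increase in switching cost. Each additional half VM of tolerance lowers the exponent from $1/h$ to $1/(h+1)$, and neither foresight nor randomization changes it. We have not determined the exponent when $2D$ is an integer, or the optimal imbalance when the stretch is below $\log^2n$. Unequal VM sizes and switching prices also remain open.

## Appendix

### A. Proof of Theorem 1

*Imbalance.* Fix a frame and omit $t$. Let $P_i=\sum_{j\le i}\hat y_j$. After Line 1, we have $|Q_i-P_i|\le h(1+\nu)/2$. Line 2 has three cases:

- If it does not truncate, then $z_i=Q_i-P_i$.
- If it truncates at $C_i$, then $z_{i-1}\le z_i\le Q_i-P_i$.
- If it truncates at $0$, then $Q_i-P_i\le z_i\le z_{i-1}$.

The bound follows by induction from $z_0=0$.

*Stretch.* For a basic interval $I$, consider the potential $(|N_I-\hat y_t(I)|-(1-\nu)/2)^+$. It starts at zero, and a change in $\hat y_t(I)$ raises it by at most the size of that change. Before a counter step it exceeds $\nu$, and the step either makes it zero or lowers it by one. Each step thus lowers it by at least $\nu$. Since each cloudlet lies in at most $hn^{1/h}$ basic intervals, the total number of steps is at most $2hn^{1/h}W(\hat y)/\nu$.

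Let $Q_0=0$ and $q_i=Q_i-Q_{i-1}$. A step shifts $Q$ by one on a run of consecutive indices, so it changes $q$ by at most $2$ in $\ell_1$ norm.

Let $\kappa_i=Q_i-\sum_{j\le i}\bar y_j$, with $\kappa_0=0$. Both $\bar y_i$ and $\kappa_i$ are nondecreasing functions of $\kappa_{i-1}+q_i$, and they sum to it. Marking the previous frame by primes, we get
$$|\bar y_i-\bar y_i'|+|\kappa_i-\kappa_i'|\le|\kappa_{i-1}-\kappa_{i-1}'|+|q_i-q_i'|.$$
Summing over $i$ gives $\|\bar y-\bar y'\|_1\le\|q-q'\|_1$. Hence $W(\bar y)$ is at most twice the number of steps. □

### B. Proof of Theorem 2

*Marginals.* We show from the root down that each $N_v$ is the floor or ceiling of $\hat y_t(v)$ and has mean $\hat y_t(v)$. This is clear at the root. If it holds at $v$, then
$$\Pr[N_v=a+b+1]=p+q,\qquad \Pr[N_v=a+b+2]=(\alpha+\beta-1)^+ .$$
Since $\xi_v$ is independent of $N_v$, we get $\Pr[N_u=a+1]=p+(\alpha+\beta-1)^+=\alpha$. The same argument applies to $w$. As $z_{it}$ is the sum of the errors of at most $h$ disjoint nodes, $|z_{it}|\le h$.

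*Mean imbalance.* For fixed $\xi_v$, both $N_u$ and $N_w$ are nondecreasing in $N_v$. Take two disjoint nodes $u'$ and $w'$. Let $u\supseteq u'$ and $w\supseteq w'$ be the children of their lowest common ancestor. Given $(N_u,N_w)$, the counts $N_{u'}$ and $N_{w'}$ are independent. Their conditional means are nondecreasing functions of $N_u$ and of $N_w$, respectively. These functions are affine, because each argument takes at most two values. So $\mathrm{Cov}(N_{u'},N_{w'})$ is a nonnegative multiple of
$$\mathrm{Cov}(N_u,N_w)=(\alpha+\beta-1)^+-\alpha\beta\le0 .$$
Each count has variance at most $1/4$. Therefore $\mathbb Ez_{it}^2\le h/4$ and $\mathbb E|z_{it}|\le\sqrt h/2$.

*Stretch.* Consider two input vectors that differ by $\epsilon$ in one coordinate $j$, and mark the second by primes. Assume for now that, at each node, the two sums lie in a common interval $[k,k+1]$ with $k\in\mathbb Z$.

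The computation of marginals remains valid for $\alpha,\beta\in[0,1]$. A child with an integer sum receives exactly that sum almost surely, whether its fractional part is written as $0$ or as $1$. We may therefore use the same $a,b$ for both inputs.

Let $\Delta_v=|N_v-N_v'|$, so that $\mathbb E\Delta_{\rm root}=\epsilon$. At an internal node $v$, first replace $\pi$ by $\pi'$ while keeping $N_v$. This changes $(N_u,N_w)$ by $2$ in $\ell_1$ norm with probability
$$(p+q)|\pi-\pi'|=|(p-p')(1-\pi')-(q-q')\pi'|\le\epsilon ,$$
where we used $p'(1-\pi')=q'\pi'$. The probability is zero unless $v$ is an ancestor of $j$. Then replace $N_v$ by $N_v'$. By monotonicity, this changes $(N_u,N_w)$ by exactly $\Delta_v$. Thus
$$\mathbb E(\Delta_u+\Delta_w)\le\mathbb E\Delta_v+2\epsilon\cdot\mathbf 1[j\in v].$$
Summing over the tree gives $\mathbb E\|\bar y-\bar y'\|_1\le(1+2hn^{1/h})\epsilon$.

Any two inputs are joined by finitely many moves of this kind, whose lengths sum to their $\ell_1$ distance. So the same Lipschitz bound holds for all pairs of inputs. Finally, append an all-zero frame, which is rounded to zero. For both schedules, $W$ is then exactly half of the total variation, and the claimed stretch follows. □

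### C. Proof of Theorem 3

Since $\delta$ is affine in $L$, it suffices to treat a deterministic schedule with $W(\bar y)=Ln$ and then take expectations.

For real numbers $v_1,\dots,v_K$, define the *crowding*
$$\chi(v)=\sup_{\alpha\le\beta}\Big(\tfrac1K\big|\{l:\alpha\le v_l\le\beta\}\big|-(\beta-\alpha)\Big).$$
Adding a constant to all the numbers does not change it. Lemma 1 shows that numbers with low crowding are almost as spread out as a uniform variable $U$ on $[-\frac12,\frac12]$.

**Lemma 1.** *Let $\bar v$ be the mean of $v$ and let $\chi=\chi(v)$. Then $\max v-\bar v\ge\frac12-\chi$ and $\bar v-\min v\ge\frac12-\chi$. Moreover, every convex 1-Lipschitz function $\phi$ satisfies*
$$\textstyle\frac1K\sum_l\phi(v_l)\ge\mathbb E\,\phi(\bar v+U)-\chi .$$

*Proof.* Sort $v$ in increasing order and let $f(s)=v_{\lceil sK\rceil}$ for $s\in(0,1]$. For $s<s'$, the interval $[f(s),f(s')]$ contains at least a fraction $s'-s$ of the numbers. Hence
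$$f(s')-f(s)\ge s'-s-\chi .\tag{3}$$
Setting $s'=1$ and integrating over $s$ gives the first claim. Letting $s\to0$ and integrating over $s'$ gives the second.

Let $\rho(s)=f(s)-(\bar v+s-\frac12)$, which has integral zero. Let $g(s)\in[-1,1]$ be the right derivative of $\phi$ at $\bar v+s-\frac12$. Then
$$\begin{aligned}
\textstyle\frac1K\sum_l\phi(v_l)-\mathbb E\,\phi(\bar v+U)&\ge\textstyle\int_0^1g(s)\rho(s)\,ds &&\text{(4a)}\\
&=\textstyle\iint_{s<s'}(g(s')-g(s))(\rho(s')-\rho(s))\,ds\,ds' &&\text{(4b)}\\
&\ge-\chi . &&\text{(4c)}
\end{aligned}$$
(4a) is convexity, and (4b) uses $\int\rho=0$. In (4c), the first factor lies in $[0,2]$, the second is at least $-\chi$ by (3), and the region has area $\frac12$. □

*Blocks and groups.* Let $A_0=1$ and $A_k=KM^{k-1}$ for $1\le k\le h+1$. Cut the path into *$k$-blocks* of $A_k$ consecutive cloudlets. The $(h+1)$-blocks are the segments.

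For $k\ge1$, a *$k$-group* consists of $K$ blocks $I_0,\dots,I_{K-1}$ of level $k-1$ that lie in one $k$-block and whose first cloudlets are $i_l=i_0+lA_k/K$. Since $A_{k-1}$ divides $A_k/K$, the $k$-groups partition the $(k-1)$-blocks of each $k$-block.

Let $\sigma_t(I)$ denote the maximum, the minimum, or the mean of $z_{it}$ over $i\in I$.

**Lemma 2.** *Fix $k\in\{1,\dots,h+1\}$ and one of the three choices of $\sigma$. Averaged over all $k$-groups and all frames, the crowding of $(\sigma_t(I_0),\dots,\sigma_t(I_{K-1}))$ is at most $\delta$.*

*Proof.* Cut the frames into *windows* of $Kn/A_k$ consecutive frames. Call a $(k-1)$-block *busy* in a window if $\bar y_{jt}$ is not constant over the window for some cloudlet $j$ of the block other than its first.

For $k=1$, no block is busy. For $k\ge2$, there are $nM/K$ block–window pairs. Each busy pair uses its own unit of the total variation, which is at most $2Ln$. So at most a fraction $2LK/M$ of the pairs are busy.

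Partition each window into progressions $t_r=t_0+rn/A_k$, with $r=0,\dots,K-1$. Fix one progression and one group. If $I_l$ is not busy in this window, then every $i\in I_l$ satisfies
$$z_{it_r}-z_{it_0}=Z_{lr}-\frac{ir}{A_k}=Z_{lr}-\frac{i_0r}{A_k}-\frac{lr}K-\frac{(i-i_l)r}{A_k}.\tag{5}$$
Here $Z_{lr}=\sum_{j\le i_l}(\bar y_{jt_r}-\bar y_{jt_0})$ is an integer that does not depend on $i$. The last fraction in (5) lies in $[0,K/M]$, and it is zero when $k=1$.

For every $l$, busy or not, define
$$\omega_{lr}=\sigma_{t_0}(I_l)-\frac{i_0r}{A_k}-\frac{lr}K .$$
The statistic $\sigma$ is monotone and commutes with adding a constant. So if $I_l$ is not busy, (5) gives
$$\sigma_{t_r}(I_l)\in\omega_{lr}+\mathbb Z-[0,K/M].\tag{6}$$

Let $\mathrm{disc}_r$ be the discrepancy of $\omega_{0r},\dots,\omega_{K-1,r}$ modulo one. This is the supremum, over arcs of $\mathbb R/\mathbb Z$, of the absolute difference between the fraction of the points in the arc and its length. If $I_l$ is not busy and $\sigma_{t_r}(I_l)\in[\alpha,\beta]$, then (6) places $\omega_{lr}$ in $[\alpha,\beta+K/M]$ modulo one. Hence the crowding of the group in frame $t_r$ is at most
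$$\mathrm{disc}_r+K/M+(\text{fraction of busy blocks in the group}).\tag{7}$$

LeVeque's inequality [18, Ch. 2, Thm. 2.4], which holds for any finite sequence of reals, states that
$$\mathrm{disc}_r^3\le\frac6{\pi^2}\sum_{m\ge1}\frac{|S_{mr}|^2}{m^2},\qquad\text{where } S_{mr}=\frac1K\sum_l\exp(2\pi\sqrt{-1}\,m\,\omega_{lr}).$$
Expand $|S_{mr}|^2$ and average over $r$. The term of a pair $(l,l')$ vanishes unless $K$ divides $m(l-l')$. There are $K\gcd(m,K)$ such pairs, so the average is at most $\gcd(m,K)/K$. Since $K$ is a power of two,
$$\sum_{m\ge1}\frac{\gcd(m,K)}{m^2}\le\sum_{s\ge0}2^{-s}\sum_{m\text{ odd}}\frac1{m^2}=\frac{\pi^2}4 .$$
So $\mathrm{disc}_r^3$ averages at most $3/(2K)$. By Jensen's inequality, $\mathrm{disc}_r$ averages at most $2K^{-1/3}$. Averaging (7) over $r$, progressions and groups proves the lemma. □

*Proof of (2a).* Let $X_k$ be the maximum of $z$ over a $k$-block, averaged over blocks and frames. The maximum over a $k$-block is at least the maximum over any one of its groups. By Lemma 1, this is at least the mean of the $K$ block maxima in the group, plus $\frac12$, minus their crowding. Averaging over groups and frames, Lemma 2 gives
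$$X_k\ge X_{k-1}+\tfrac12-\delta .$$
In the same way, the average minimum falls by at least $\frac12-\delta$ at each level. The maximum and the minimum agree at level $0$, so (2a) follows.

*Proof of (2b).* For each segment $G$ and frame $t$, let $m_{Gt}$ attain the minimum in (2b). Pick a uniformly random cloudlet and frame. Let $\mu_k$ be the mean of $z_{it}-m_{Gt}$ over the $k$-block of that cloudlet, where $G$ is its segment. The left side of (2b) is $\mathbb E|\mu_0|$.

Let $U_1,U_2,\dots$ be independent copies of $U$, and put $\phi_k(x)=\mathbb E|x+U_1+\dots+U_k|$. Each $\phi_k$ is convex, even and 1-Lipschitz, and $\phi_k(x)=\mathbb E\,\phi_{k-1}(x+U)$. Let $\tilde\mu_k$ be the mean of $z_{it}-m_{Gt}$ over the $k$-group of the chosen cloudlet. Then
$$\mathbb E\,\phi_{k-1}(\mu_{k-1})\ \ge\ \mathbb E\,\phi_k(\tilde\mu_k)-\delta\ \ge\ \mathbb E\,\phi_k(\mu_k)-\delta .$$
The first inequality applies Lemmas 1 and 2 to the block means, whose crowding is unchanged by the common shift $m_{Gt}$. The second is Jensen's inequality over the groups of a $k$-block.

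Iterating, and using $\phi_{h+1}(x)\ge\phi_{h+1}(0)$, we obtain
$$\mathbb E|\mu_0|\ge\mathbb E|S|-(h+1)\delta,\qquad S=U_1+\dots+U_{h+1}.$$
We have $\mathbb ES^2=(h+1)/12$ and $\mathbb ES^4\le3(\mathbb ES^2)^2$. Hölder's inequality gives $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt{h+1}/6$. □

### D. Proof of Theorem 4

For the lower bounds, we may assume that $n$ is a power of two. Otherwise, run the ramp on the longest prefix whose length is a power of two, and set the other fractions to zero. This changes $n$ and the mean imbalance by at most a factor of two.

We also have $D,R\ge\frac12$ for every rounding, by the one-frame schedule $(\frac12,0,\dots,0)$. This covers the cases in which $\log n/\log L$ is bounded.

*(i)* Let $h=\lfloor2D\rfloor$. The upper bound is Theorem 1 with $\nu=2D/h-1\in(0,1)$.

For the lower bound, fix $\delta_0>0$ with $(h+1)(1-2\delta_0)>2D$, and fix a power of two $K$ with $2K^{-1/3}\le\delta_0/2$. Let $M$ be the largest power of two with $KM^h\le n$. For large $n$, we have $M\ge K$ and $M>\frac12(n/K)^{1/h}$. The left side of (2a) is at most $2D$, so $\delta>\delta_0$. Hence $2L+1>\delta_0M/(2K)=\Omega(n^{1/h})$.

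*(ii)* Given $K$ and $M$, take the largest $h$ with $KM^h\le n$, so that $h+1>\log(n/K)/\log M$.

For the first claim, let $K=2^{12}$ and let $M$ be the least power of two that is at least $8(2L+1)K$. Then $\delta\le\frac14$, and (2a) gives $D\ge(h+1)/4=\Omega(\log n/\log L)$.

For the second claim, let $K$ and $M$ be the least powers of two with $K\ge\log L$ and $M\ge(2L+1)K^2$. Then $\delta=o(1)$ and $\log M=(1+o(1))\log L$. So (2a) gives $2D\ge(1-o(1))\log n/\log L$.

For the matching upper bound, apply Theorem 1 with
$$\nu=\frac1{\log n},\qquad h=\Big\lceil\frac{\log n}{\log(L/(4\log^2n))}\Big\rceil=(1+o(1))\frac{\log n}{\log L}.$$
For large $n$, we have $h\le\log n$ and $n^{1/h}\le L/(4\log^2n)$, so the stretch is at most $L$.

*(iii)* Apply Theorem 2 with $h=\lceil4\log n/\log L\rceil$. For large $n$, we have $h\le\log n\le\sqrt L$ and $n^{1/h}\le L^{1/4}$. The stretch is then at most $1+2L^{3/4}\le L$, which proves both upper bounds. The lower bound on the peak is part (ii).

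For the lower bound on the mean, we choose parameters in a form that Appendix E also uses. Let $L\ge2$, $2^{21}\le N\le n$ and $\ell=\log N$. Let $K$ and $M$ be the least powers of two with $K\ge64\ell^3$ and $M\ge2(2L+1)K\ell$. Then
$$\delta\le1/\ell,\qquad K\le128\ell^3\le N,\qquad M\le1280L\ell^4\le(L\ell)^{12}.$$
Take the largest $h$ with $KM^h\le N$. Since $2^{h+1}\le N<M^{2(h+1)}$, we have $\ell/(24\log(L\ell))\le h+1\le\ell$. The right side of (2b) is therefore at least
$$\frac1{30}\sqrt{\frac{\log N}{\log(L\log N)}}-1 .\tag{8}$$
The left side of (2b) is at most $R$, as the choice $m=0$ shows. Taking $N=n$, and using $L\ge\log^2n$ and $R\ge\frac12$, gives $R=\Omega(\sqrt{\log n/\log L})$. □

### E. Proof of Theorem 5

*(i)* If $N<2^{21}$, the claimed bound is negative. Otherwise, use the parameters of (8), so that each segment has at most $N$ cloudlets.

Let $s_{jt}=y_{jt}-\sum_ix_{ijt}$, and let $z$ be the imbalance of $y$ relative to the ramp. By conservation of workload, the net flow into cloudlets $1,\dots,i$ is
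$$F_{it}=z_{it}-\textstyle\sum_{j\le i}s_{jt}.$$
For a segment $G$, let $m$ be the sum of $s_{jt}$ over the cloudlets before $G$. Every $i\in G$ then satisfies
$$|F_{it}|\ge|z_{it}-m|-\textstyle\sum_{j\in G}|s_{jt}| .$$
Average over $i$ and $t$. By (2b), the first term on the right averages at least (8). The second averages $|G|$ times the mismatch, which is at most $1$. Finally, $\sum_{i,j}|i-j|\,x_{ijt}\ge\sum_i|F_{it}|$, because a unit sent from $i$ to $j$ crosses $|i-j|$ links.

*(ii)* Cut the path into pieces of $N$ cloudlets. On each piece, run Algorithm 2 as in Theorem 4(iii), and match the workload to the VMs from left to right. The expected number of boots is at most $Ln$. Each piece leaves less than one unit idle or overloaded in each frame, so the mismatch is at most $1/N$. Each link carries $O(\sqrt{\log N/\log L})$ in expectation.

*(iii)* The fractional ramp pays $n(n+1)/2$ for routing and $n^2$ for switching. Now consider an integer solution with $\sum_jy_{jt}=t$ for all $t$. We may assume that its cost is at most $n^2\log n$. Then $W(y)\le n\log n$, and the total overload is at most $n\log n$.

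In each frame, the number of VMs equals the workload, so the idle capacity equals the overload. The mismatch is thus at most $2\log n/n$. Part (i), with $L=\log n$ and $N=n/(2\log n)$, shows that routing alone costs $\Omega(n^2\sqrt{\log n/\log\log n})$. □
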